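# The Cost of Adaptive Quantization for Tracking under Arbitrary Symmetric Unimodal Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tracking of a Wiener process from noisy, adaptively quantized measurements is considered for every symmetric unimodal noise density, with no smoothness or moment condition. The smallest error over all adaptive schemes is determined up to universal constants. It is set by the Fisher information of the quantized noise after dithering at the scale of the error itself, and a first order recursion attains it. The worst loss due to quantization is then found, again up to universal constants. Let $T$ be the ratio of the optimal error with continuous measurements to the increment variance. The worst loss is of order $T$ for a comparator. With $N$ levels it is of order $1+\min\{T^{1/5},(T/N)^{2/7}\}$ for uniform quantizers, $(1+T/N^2)^{1/5}$ for free thresholds and $(1+(\log T)/N)^{2/3}$ for arbitrary cells. A bounded loss under every noise therefore takes, respectively, $\log_2T$, $\frac12\log_2T$ and $\log_2\log T$ bits, up to an additive constant.

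## I. Introduction

A sensor that reports a moving quantity over a narrow link must describe each measurement with a few bits. When feedback is available, its quantizer can be moved and reshaped as the quantity moves. The designer then needs to know how small the error can be, how many bits bring it close to the error with continuous measurements, and whether the shape of the cells matters.

For a constant parameter, the benefit of feedback was shown in [2], and adaptive one bit schemes were analyzed in [3]–[5]. The moving case was taken up by Farias and Brossier [1]. They center a quantizer at the last estimate and update the estimate with a first order recursion. For a Wiener process whose increments have a small standard deviation $\sigma$, they obtain the mean squared error (MSE)
$$\mathrm{MSE}\approx\sigma/\sqrt{I_q},\tag{1}$$
where $I_q$ is the Fisher information of the quantized noise. For the noises they tested, four or five bits leave almost no loss. They left open how $I_q$ depends on the noise and on the thresholds.

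High resolution designs were later given in [6], and it was shown in [7] that an off-center threshold can be better even for symmetric noise. Bayesian Cramér–Rao bounds were applied to one bit tracking in [8], and to continuous non-Gaussian measurements in [9]. These tracking results rest on regularity of the noise. They do not give the optimal error for densities with jumps, cusps or narrow peaks, and they give no guarantee that is uniform in the noise.

Irregular noise is better understood in static problems. The Fisher information of a smoothed density was used for location estimation in [10]. In [11], the two-point Hellinger bound was shown to be nearly attainable for every known unimodal density. For simple hypothesis testing, the worst cost of quantization is logarithmic [12], [13]. The smoothing of [10] and the dyadic grouping of [12], [13] are both used below. The two-point bound, however, is not tight for tracking (Section VI-C).

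This work makes three contributions.

- *The optimal error for every noise.* For all the noises allowed in [1], and for every $\sigma$, the best error over all adaptive schemes is given up to universal constants by a self-consistent form of (1). Continuous measurements are included.
- *A low complexity algorithm of optimal order.* The recursion of [1] attains this error once its quantizer and offset are suitably randomized.
- *The worst loss due to quantization.* Matching upper and lower bounds are obtained for comparators, uniform quantizers, free thresholds and arbitrary cells. No fixed number of bits suffices for all noises, and the four families behave very differently.

Section II states the problem and the two theorems. Section III studies the dithered Fisher information. The algorithm is analyzed in Section IV, and its optimality is proved in Section V. Section VI evaluates the loss, and Section VII concludes.

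## II. Problem statement

The parameter and its measurements are
$$X_k=X_{k-1}+W_k,\qquad Y_k=X_k+V_k,$$
where $X_0=0$ and the $W_k$ are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma>0$.

*Assumption (on the noise):*

**A1.** The $V_k$ are independent of each other and of the $W_k$. They have a common density $f$, which is even and nonincreasing in $|v|$.

This is weaker than the assumptions of [1]. Both $f$ and $\sigma$ are known.

A quantizer is a finite partition of $\mathbb R$ into Borel cells. Its output is the index of the cell containing the input. The class $\mathcal Q$ of available quantizers is one of the following, with $N\ge2$:

- $\mathcal A_N$, all quantizers with at most $N$ cells;
- $\mathcal T_N$, those in $\mathcal A_N$ whose cells are intervals;
- $\mathcal U_N$, those in $\mathcal T_N$ whose bounded cells have equal length, as in the simulations of [1];
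- $\mathcal C$, continuous measurements, where $Y_k$ or any quantization of it may be reported.

Thus $\mathcal U_2=\mathcal T_2$ is the class of comparators, and $\mathcal U_3=\mathcal T_3$. Each class is invariant under translations, dilations and reflection.

A scheme chooses $Q_k\in\mathcal Q$ from the past outputs and from a random seed shared by the sensor and the receiver. It then observes $Q_k(Y_k)$ and produces an estimate $\hat X_k$. The optimal error is
$$P_{\mathcal Q}=\inf_{\text{schemes}}\ \limsup_{n\to\infty}\frac1n\sum_{k=1}^n\mathbb E(X_{k+1}-\hat X_k)^2 .$$
This is the optimal asymptotic MSE plus $\sigma^2$. The two differ by a factor of at most two whenever $P_{\mathcal Q}\ge2\sigma^2$.

Let $L$ be independent of $V$, with the Laplace density $f_0(v)=\frac12e^{-|v|}$, and let $g_t$ be the density of $V+tL$. Define
$$J_t(A)=\frac{\left(\int_Ag_t'\right)^2}{\int_Ag_t},\qquad I_{\mathcal Q}(t)=\sup_{Q\in\mathcal Q}\sum_{A\in Q}J_t(A),$$
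with $0/0=0$. In particular, $I_{\mathcal C}(t)=\int g_t'^2/g_t$. Finally, let
$$t_{\mathcal Q}=\inf\{t>0:\ t^4I_{\mathcal Q}(t)\ge\sigma^2\}.\tag{2}$$
The condition in (2) reads $t^2\ge\sigma/\sqrt{I_{\mathcal Q}(t)}$. It compares an error $t^2$ with the value of (1) for noise dithered by that same error.

The symbols $\lesssim$, $\gtrsim$, $\asymp$, $c$ and $C$ refer to universal positive constants. These do not depend on $f$, $\sigma$, $N$ or any other parameter.

**Theorem 1.** *Under A1, for each class and every $\sigma>0$,*
$$P_{\mathcal Q}\asymp t_{\mathcal Q}^2 .$$
*The upper bound is attained by the recursion (10).*

The ratio $P_{\mathcal C}/\sigma^2$ is the number of samples that the parameter takes to move by the optimal error. For $T\ge2$, define the worst loss
$$\Lambda_{\mathcal Q}(T)=\sup\{P_{\mathcal Q}/P_{\mathcal C}:\ f\text{ satisfies A1},\ \sigma>0,\ P_{\mathcal C}\le T\sigma^2\}.$$

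**Theorem 2.** *Uniformly in $T\ge2$ and $N$,*
$$\begin{aligned}
\Lambda_{\mathcal T_2}(T)&\asymp T,\\
\Lambda_{\mathcal U_N}(T)&\asymp1+\min\{T^{1/5},(T/N)^{2/7}\},&&N\ge3,\\
\Lambda_{\mathcal T_N}(T)&\asymp(1+T/N^2)^{1/5},&&N\ge3,\\
\Lambda_{\mathcal A_N}(T)&\asymp\left(1+(\log T)/N\right)^{2/3},&&N\ge2 .
\end{aligned}$$

The problem is unchanged when $X$, $V$ and $t$ are multiplied by a common factor. This will often be used to set $t=1$.

## III. Fisher information of the dithered noise

### A. Pointwise estimates

By A1, one may take $f(v)=\nu((|v|,\infty))$ for a measure $\nu$ on $(0,\infty)$. Then $f$ is a superposition of the indicators of the intervals $(-s,s)$. For $v>0$, put $d_t(v)=-g_t'(v)$. Differentiating the convolution gives $d_t(v)=\int k_t(v,s)\,\nu(ds)$, with
$$k_t(v,s)=\frac{e^{-|v-s|/t}-e^{-(v+s)/t}}{2t}\asymp\frac{e^{-|v-s|/t}}t\min\left\{1,\frac vt,\frac st\right\}.\tag{3}$$
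In particular, $g_t$ is even, positive and decreasing in $|v|$.

**Lemma 1.**

*(a) For all $v,w$, $g_t(w)\le e^{|v-w|/t}g_t(v)$. Hence $td_t\le g_t$ and $t^2I_{\mathcal Q}(t)\le1$.*

*(b) For $v\ge t$ and $w>0$, $d_t(w)\lesssim e^{|v-w|/t}d_t(v)$.*

*(c) For $v\ge t$, $|f(v)-g_t(v)|\le3td_t(v)$. In particular, $f(v)\le4g_t(v)$.*

*Proof.* Part (a) holds for the density of $tL$ and is preserved by convolution. Part (b) follows from (3). For (c), write
$$f(v)-g_t(v)=\int\left[\mathbf 1_{s>v}-\mathbb P(|v+tL|<s)\right]\nu(ds).$$
For $s\le v$, the bracket equals $-tk_t(v,s)$. For $s>v$, it lies between $0$ and $e^{-(s-v)/t}\le3tk_t(v,s)$. ∎

An elementary inequality will be used repeatedly. For nonnegative numbers,
$$x\lesssim\delta\ \text{ and }\ G\lesssim y+\delta\quad\Longrightarrow\quad\min\{x,x^2/y\}\lesssim\delta^2/G.\tag{4}$$
Indeed, if $y\ge\delta$ the second term of the minimum is small enough, and otherwise the first one is.

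Let $B\subset[1,\infty)$ be an interval of length at least one, with right endpoint $v$, and let $x=\int_Bd_1$. Lemma 1(b) gives $\sup_Bd_1\lesssim x$. Together with $d_1\le g_1$, this yields
$$\int_Bd_1^2/g_1\lesssim\min\{x,\ x^2/g_1(v)\}.\tag{5}$$

### B. Change of scale

**Lemma 2.** *For $K\ge2$:*

*(i) $\int_1^Kd_1^2/g_1\lesssim K^3J_K([K,2K])$;*

*(ii) $\int_K^\infty d_1^2/g_1\lesssim K\int_K^\infty d_K^2/g_K$;*

*(iii) $J_1(A)\lesssim K^2J_K(A)$ for every Borel set $A\subset[K,\infty)$.*

*Proof.* Let $B\subset[1,\infty)$ be an interval of length at most $K$, possibly a point, and let $v\in B$ with $v\ge K$. Write $r$ for the distance from $s$ to $B$. By (3),
$$\sup_Bk_1(\cdot,s)+\int_Bk_1(\cdot,s)\lesssim\min\{1,s\}e^{-r},\qquad Kk_K(v,s)\gtrsim\min\{1,s/K\}e^{-r/K}.$$
The ratio of the first quantity to the second is $\lesssim Ke^{-r/2}$, and it is $\lesssim1$ when $s\ge K/2$. If $B\subset[K,\infty)$ and $s<K/2$, then $r\ge K/2$, so the ratio is again $\lesssim1$. Integration against $\nu$ gives
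$$\sup_Bd_1+\int_Bd_1\lesssim\lambda Kd_K(v),\tag{6}$$
with $\lambda=1$ if $B\subset[K,\infty)$ and $\lambda=K$ otherwise. Also, by Lemma 1(c),
$$g_K(v)\lesssim g_1(v)+Kd_K(v),\qquad v\ge K.\tag{7}$$

For (iii), take $x=\int_Ad_1$, $y=\int_Ag_1$, $\delta=K\int_Ad_K$ and $G=\int_Ag_K$. The hypotheses of (4) follow from (6), applied to points, and from (7). Since $x\le y$, the minimum in (4) equals $J_1(A)$.

For (i) and (ii), let $B$ be $[1,K]$ or $[mK,(m+1)K]$ with $m\ge1$, and let $v$ be its right endpoint. Combine (5), (6) and (7), applying (4) to $x/\lambda$. This gives
$$\int_B\frac{d_1^2}{g_1}\lesssim\lambda^2K^2\frac{d_K(v)^2}{g_K(v)}\lesssim\lambda^2K\,J_K([v,v+K]),$$
where the last step uses Lemma 1(a),(b). The interval $[1,K]$ gives (i). Summing over $m$ and using $J_K(A)\le\int_Ad_K^2/g_K$ gives (ii). ∎

A *pattern at scale $t$* is a family of cells of one quantizer in $\mathcal Q$, all contained in $[t,\infty)$. Let $\Phi_{\mathcal Q}(t)$ be the supremum of $\sum_AJ_t(A)$ over these patterns. Thus $\Phi_{\mathcal C}(t)=\int_t^\infty d_t^2/g_t$.

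Every class other than $\mathcal T_2$ has two properties:

- Each interval in $[t,\infty)$ is a pattern at scale $t$.
- For $Q\in\mathcal Q$, the sets $A\cap[t,\infty)$ with $A\in Q$ form at most two patterns at scale $t$.

For $\mathcal A_N$, the second property holds because any $N-1$ disjoint sets in $[t,\infty)$ form a pattern. For the interval classes, it holds because at most one cell is cut by $t$.

**Lemma 3.** *For every class, $I_{\mathcal Q}(t)\asymp\Phi_{\mathcal Q}(t)$ and*
$$I_{\mathcal Q}(Kt)\gtrsim K^{-3}I_{\mathcal Q}(t),\qquad K\ge2.\tag{8}$$
*For comparators, $K^{-3}$ can be replaced by $K^{-2}$.*

*Proof.* Set $t=1$, and suppose first that $\mathcal Q\ne\mathcal T_2$. By the Cauchy–Schwarz inequality, splitting a cell cannot decrease the sum of the $J_1(A)$. Cut the cells of a quantizer at $\pm1$. By Lemma 1(a),(b), the central pieces contribute at most $2\int_0^1d_1^2/g_1\lesssim J_1([1,2])$. The pieces on each side contribute at most $2\Phi_{\mathcal Q}(1)$. Hence $I_{\mathcal Q}\asymp\Phi_{\mathcal Q}$.

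Next, cut a pattern at $K$. By Lemma 2(i) and (iii), its value is $\lesssim(K^3+K^2)\Phi_{\mathcal Q}(K)$. This proves (8).

For comparators, let $G_t(b)=\int_b^\infty g_t$. Then
$$I_{\mathcal T_2}(t)=\sup_{b\ge0}\frac{g_t(b)^2}{G_t(b)(1-G_t(b))},\qquad\Phi_{\mathcal T_2}(t)=\sup_{b\ge t}\frac{g_t(b)^2}{G_t(b)},$$
and these are comparable by Lemma 1(a). For the change of scale, thresholds $b\ge K$ are covered by Lemma 2(iii). For $1\le b<K$, put $\delta=Kg_K(K)$. Then $g_1(b)\le Kg_K(b)\lesssim\delta$, and integrating (7) gives $G_K(K)\lesssim G_1(b)+\delta$. Since $g_1(b)\le G_1(b)$, (4) yields $J_1([b,\infty))\lesssim K^2J_K([K,\infty))$. ∎

By (8), $t^4I_{\mathcal Q}(t)$ grows at least linearly in $t$, up to a constant. Hence $\sigma\le t_{\mathcal Q}<\infty$.

## IV. General algorithm

A quantizer designed for errors of size $t$ may carry almost no information once the error is much larger. The algorithm therefore mixes quantizers designed for all dyadic scales above $t$.

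**Proposition 1.** *There is a universal $C_0$ such that $t^4I_{\mathcal Q}(t)\ge C_0\sigma^2$ implies $P_{\mathcal Q}\lesssim t^2$.*

The rest of this section proves the proposition. Set $t=1$ and $H=I_{\mathcal Q}(1)$.

### A. Choice of the parameters

Let $t_j=2^j$ for $j\ge0$. By Lemma 3, there is a pattern at scale $t_j$ with
$$a_j:=t_j^2\sum_AJ_{t_j}(A)\ge c_12^{-j}H .$$
On each cell $A$ of this pattern, let $\psi_j=t_j\int_Ad_{t_j}/\int_Ag_{t_j}$, and let $\psi_j=0$ elsewhere. These are the output levels of [1], computed for the dithered noise. They satisfy
$$0\le\psi_j\le1,\qquad\int\psi_j^2g_{t_j}=t_j\int\psi_jd_{t_j}=a_j.\tag{9}$$
Define probabilities and gains by
$$w_j=\frac{c_12^{-6j/5}H}{8a_j},\qquad\gamma_j=\kappa2^{j/5},$$
where $\kappa\le1/5$ is a universal constant chosen below. Since $w_j\le2^{-j/5}/8$, the sum of the $w_j$ is less than one.

At time $k$, the seed provides independently a scale $j$ with probability $w_j$, a uniform sign $S_k$ and a Laplace variable $L_k$. With $\hat X_0=0$, the update is
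$$\hat X_k=\hat X_{k-1}+\gamma_jS_k\,\psi_j\!\left(S_k(Y_k-\hat X_{k-1})+t_jL_k\right).\tag{10}$$
With the remaining probability the estimate is left unchanged. Evaluating (10) requires one output of a translated, possibly reflected, quantizer in $\mathcal Q$.

### B. Performance

Write $\epsilon=X_k-\hat X_{k-1}$ and $\delta=\hat X_k-\hat X_{k-1}$, and put
$$m_j=\int\psi_j(v)\left[g_{t_j}(v-|\epsilon|)-g_{t_j}(v+|\epsilon|)\right]dv .$$
The bracket is nonnegative for $v>0$. Conditionally on $\epsilon$ and $j$, (9) gives
$$\mathbb E\delta=\tfrac12\gamma_jm_j\operatorname{sign}(\epsilon),\qquad\mathbb E\delta^r\le\gamma_j^r\left(\tfrac12m_j+a_j\right),\quad r=2,4.$$
The second bound uses $\psi_j^r\le\psi_j^2\le\psi_j$ and $g_{t_j}(v+|\epsilon|)\le g_{t_j}(v)$. When $|\epsilon|\le t_j$, Lemma 1(a) also gives $\mathbb E\delta^r\le3\gamma_j^ra_j$.

When $t_j\le|\epsilon|\le2t_j$ and $v\ge t_j$, the bracket is at least $g_{t_j}(v)-g_{t_j}(v+t_j)$. By Lemma 1(b), this is $\gtrsim t_jd_{t_j}(v)$. Therefore
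$$m_j\gtrsim a_j\qquad\text{for }t_j\le|\epsilon|\le2t_j.\tag{11}$$

The Lyapunov function is $\epsilon^4$. One has
$$(\epsilon-\delta)^4-\epsilon^4\le-4\epsilon^3\delta+8\epsilon^2\delta^2+3\delta^4 .$$
If $|\epsilon|>t_j$, then $\gamma_j\le|\epsilon|/5$, so the terms in $m_j$ coming from $\delta^2$ and $\delta^4$ cancel at most half of the drift. If $|\epsilon|\le t_j$, the second bound on the moments applies. In both cases,
$$\mathbb E[(\epsilon-\delta)^4-\epsilon^4\mid\epsilon,j]\le-|\epsilon|^3\gamma_jm_j+C(\epsilon^2\gamma_j^2+\gamma_j^4)a_j .$$

Now average over $j$. The choice of $w_j$ and $\gamma_j$ gives
$$\sum_jw_ja_j\gamma_j^r\lesssim\kappa^rH\quad(r=2,4),\qquad t_jw_ja_j\gamma_j=c_1\kappa H/8 .$$
For $|\epsilon|\ge1$, keep only the negative term whose index satisfies (11). This yields
$$\mathbb E[(\epsilon-\delta)^4-\epsilon^4\mid\epsilon]\le-c\kappa H\epsilon^2\mathbf 1_{|\epsilon|\ge1}+C\kappa^2H(\epsilon^2+1)\le-c_2H\epsilon^2+CH,$$
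once $\kappa$ is fixed small enough.

The next error is $\epsilon_{k+1}=\epsilon_k-\delta_k+W_{k+1}$. All fourth moments are finite by induction, and
$$\mathbb E\epsilon_{k+1}^4\le\mathbb E\epsilon_k^4-c_2H\,\mathbb E\epsilon_k^2+CH+6\sigma^2\mathbb E\epsilon_{k+1}^2 .$$
Summing over $k$ and using $6\sigma^2\epsilon^2-\epsilon^4\le9\sigma^4$ gives
$$(c_2H-6\sigma^2)\sum_{k=1}^n\mathbb E\epsilon_k^2\le\mathbb E\epsilon_1^4+9\sigma^4+CnH .$$
With $C_0=12/c_2$, the average error is $\lesssim1$. This proves Proposition 1. ∎

## V. Optimality of the algorithm

**Proposition 2.** *There is a universal $c_0>0$ such that $t^4I_{\mathcal Q}(t)\le c_0\sigma^2$ implies $P_{\mathcal Q}\gtrsim t^2$.*

A narrow central peak of $f$ can make two given paths easy to distinguish even when neither can be found. The peak is therefore separated from the rest of the noise, and its effect is averaged over paths. The averaging is the classical second moment computation for directed polymers [14]. The link between polymers and tracking is discussed in [15].

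### A. Reduction to a test

Set $t=1$, $g=g_1$, $d=d_1$ and $H=I_{\mathcal Q}(1)$. Since $P_{\mathcal Q}\ge\sigma^2$, it may be assumed that $\sigma<1/6$. Let $n=\lfloor1/(9\sigma^2)\rfloor$ and $s=\sigma\sqrt n$. Then $1/4\le s\le1/3$ and $nH\le c_0$.

For $k\ge n$, reveal the seed and all values of $X$ and $V$ up to time $k-n$. After a translation, it is enough to bound the error in estimating $X_n$ from $n$ outputs when $X_0=0$. Define
$$E_\pm=\left\{\pm X_n\ge s,\ \max_{j\le n}|X_j|\le1\right\}.$$
By Lévy's maximal inequality, $\mathbb P(E_\pm)\ge\mathbb P(Z\ge1)-4\mathbb P(Z\ge3)>0.15$, where $Z$ is standard normal.

It will be shown that, for small $c_0$, the laws of the outputs given $E_+$ and given $E_-$ are within $C\sqrt{nH}$ in total variation. This distance is then at most $1/2$. Any estimate has the wrong sign with conditional probabilities summing to at least $1/2$, so its MSE is at least $0.075s^2$. Proposition 2 follows.

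Two standard facts about the squared Hellinger distance $\sum(\sqrt a-\sqrt b)^2$ are needed. First,
$$(\sqrt a-\sqrt b)^2\le\min\{|a-b|,(a-b)^2/b\}.\tag{12}$$
Second, suppose that two sequential experiments have conditional laws within squared Hellinger distance $\xi$ at every step and for every past. Backward induction shows that their affinity after $n$ steps is at least $(1-\xi/2)^n$. Their total variation distance is therefore at most $\sqrt{n\xi}$.

### B. Comparators

By symmetry, consider a threshold $b\ge0$. For $|x|\le1$,
$$|\mathbb P(V+x>b)-\mathbb P(V>b)|\le\mathbb P(|V-b|\le1)\lesssim g(b).$$
Moreover, $G_1(b)\le\mathbb P(V>b)+g(b)$, and the other cell has probability at least $\mathbb P(V>b)$. By (12) and (4), the outputs under $x$ and under $0$ are within squared Hellinger distance $Cg(b)^2/G_1(b)\lesssim H$.

Thus every path in $E_\pm$ gives an output law within $C\sqrt{nH}$ of the law for the zero path. This settles the case $\mathcal Q=\mathcal T_2$.

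### C. Other classes

Write $f=f_b+f_s$, where $f_b=\min\{f,f(2)\}$. The peak $f_s$ is supported in $[-2,2]$. Let $p=\int f_s$, $\beta=f(4)$ and $\Omega=[-3,3]$. For $|x|\le1$, the density of a measurement is $c_x+r_x$, with
$$c_x(y)=f_s(y-x)+\tfrac\beta2\mathbf 1_\Omega(y),\qquad r_x(y)=f_b(y-x)-\tfrac\beta2\mathbf 1_\Omega(y)\ge\tfrac12f_b(y-x).$$
The component $c_x$ is supported in $\Omega$. Its mass $q=p+3\beta$ does not depend on $x$.

On $E_\pm$, tell the receiver which component produced each measurement. Give it the exact measurement when the component is $c_x$, and the quantizer output otherwise. The original outputs are a function of these data, so it suffices to bound the distance between the laws of these data.

*Step 1: the component $r_x$ can be replaced by $r_0$.* The two functions agree for $|y|<1$. For $|y|\ge1$, (3) gives
$$|r_x(y)-r_0(y)|\le\nu\big([|y|-1,|y|+1]\cap(2,\infty)\big)\lesssim d(|y|).$$
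Since $f_b(y)\ge f(|y|+1)$ for such $y$, Lemma 1 gives
$$g(y)\lesssim g(|y|+1)\lesssim f(|y|+1)+d(|y|+1)\lesssim r_0(y)+d(|y|).$$
Integrate these bounds over the part of a cell $A$ lying in $\{|y|\ge1\}$. By (12), (4) and the Cauchy–Schwarz inequality,
$$\left(\sqrt{\textstyle\int_Ar_x}-\sqrt{\textstyle\int_Ar_0}\right)^2\lesssim J_1(A\cap[1,\infty))+J_1(A\cap(-\infty,-1]).$$
The sum over the cells is $\lesssim\Phi_{\mathcal Q}(1)\le H$. For continuous measurements, the same bound is obtained pointwise and then integrated.

The replacement therefore changes the law of the data by at most $C\sqrt{nH}$, for every path in $E_\pm$ and every adaptive rule.

*Step 2: the component $c_x$ reveals little about $E_\pm$.* After the replacement, all the data can be generated, without knowledge of the path, from a nonadaptive record. Its $j$th entry is $Y_j$ if the component was $c_{X_j}$, and a blank otherwise. If $q=0$ there is nothing left to prove, so assume $q>0$.

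By (3), $p=\int_{(0,2]}2z\,\nu(dz)\lesssim d(4)$. By Lemma 1(c), $g(4)\lesssim\beta+d(4)$. Hence (4) gives
$$p^2/q\le\min\{p,p^2/\beta\}\lesssim d(4)^2/g(4)\lesssim J_1([4,5])\le H.\tag{13}$$

Let $R$ be the law of one entry that has density $q/6$ on $\Omega$ and is blank with probability $1-q$. Let $\ell_x$ be the likelihood ratio of an entry under $x$ with respect to $R$. A direct calculation gives
$$0\le\mathbb E_R[\ell_x\ell_{x'}]=1+\frac6q\left[(f_s*f_s)(x-x')-\frac{p^2}6\right]\le1+u(x-x'),$$
where $u=6(f_s*f_s)/q$. By (13), $\int u=6p^2/q\lesssim H$.

Let $X'$ be an independent copy of $X$. The chi-square divergence between the law of the record given $E_\pm$ and $R^{\otimes n}$ is at most
$$\frac1{0.15^2}\,\mathbb E\left[\prod_{j=1}^n\big(1+u(X_j-X_j')\big)-1\right].$$
The conditioning could be removed here because the bracket is nonnegative.

An increment of $X-X'$ over $j$ steps has density at most $(4\pi\sigma^2j)^{-1/2}$. Expand the product and integrate the factors from the last time to the first. The terms with $m$ factors have total expectation at most $\theta^m$, where
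$$\theta=\left(\int u\right)\sum_{j=1}^n(4\pi\sigma^2j)^{-1/2}\le\frac n{s\sqrt\pi}\int u\lesssim nH .$$
For small $c_0$, the divergence is therefore $\lesssim nH$. Both conditional laws are then within $C\sqrt{nH}$ of $R^{\otimes n}$ in total variation. With Step 1, this proves Proposition 2. ∎

### D. Proof of Theorem 1

By (8), multiplying $t$ by a large constant increases $t^4I_{\mathcal Q}(t)$ by any prescribed factor. Dividing $t$ by a large constant decreases it likewise. Propositions 1 and 2 thus give
$$t^4I_{\mathcal Q}(t)\gtrsim\sigma^2\ \Rightarrow\ P_{\mathcal Q}\lesssim t^2,\qquad\quad t^4I_{\mathcal Q}(t)\lesssim\sigma^2\ \Rightarrow\ P_{\mathcal Q}\gtrsim t^2.\tag{14}$$
The constants in each conclusion depend only on those in its hypothesis. The first hypothesis holds at some $t\in[t_{\mathcal Q},2t_{\mathcal Q}]$, and the second holds at $t=t_{\mathcal Q}/2$. ∎

## VI. Loss due to quantization

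### A. Upper bounds

The first step is to compare quantized and continuous information at a single scale. The last inequality below is a Fisher information version of the reverse data processing inequalities of [12], [13].

**Lemma 4.** *Let $h=t^2\Phi_{\mathcal C}(t)$ and $\varphi=t^2\Phi_{\mathcal Q}(t)$. Then $\varphi\gtrsim h\min\{1,\rho(h)\}$, where $\rho$ is given by the following table.*

| $\mathcal Q$ | $\mathcal T_2$ | $\mathcal U_N$, $N\ge3$ | $\mathcal T_N$, $N\ge3$ | $\mathcal A_N$ |
|---|---|---|---|---|
| $\rho(h)$ | $h$ | $(Nh)^{1/2}$ | $(N^2h)^{1/3}$ | $N/\log_2(2/h)$ |

*Proof.* Set $t=1$ and drop the subscripts. The half-line $[1,\infty)$ is a pattern in every class, so $\varphi\ge2g(1)^2$. Also $h\le\int_1^\infty d=g(1)$. This settles the comparator.

For the interval classes, two observations are used. On a unit interval $U\subset[1,\infty)$, Lemma 1 gives $d^2/g\asymp J(U)$ at every point. In particular, $d^2/g\lesssim\varphi$ on $[1,\infty)$. Moreover, if $d^2/g\le\xi$ on a set $E\subset[v,\infty)$, then
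$$\int_E\frac{d^2}g\le\sqrt\xi\int_v^\infty\frac d{\sqrt g}=2\sqrt{\xi g(v)}.\tag{15}$$

*Free thresholds.* Among the intervals $[m,m+1)$ with $m\ge1$, take the $\lfloor(N-1)/2\rfloor$ with the largest values of $J$. They form a pattern and contribute $\lesssim\varphi$ to $h$. On the other intervals, $d^2/g\lesssim\varphi/N$. By (15) and $g(1)\le\sqrt\varphi$,
$$h\lesssim\varphi+\varphi^{3/4}N^{-1/2},$$
which is the claim.

*Uniform quantizers.* Take $N-2$ adjacent cells of length $w\ge1$, starting at $1$. For such a cell $A=[a,a+w)$, put $x=\int_Ad=g(a)-g(a+w)$. By (5) and (4),
$$\int_Ad^2/g\lesssim x^2/g(a)\le wJ(A).$$
Beyond the last cell, $g(v)\le1/(2v)\lesssim1/(Nw)$. With (15), this gives $h\lesssim w\varphi+\sqrt{\varphi/(Nw)}$. The choice $w=\max\{1,(N\varphi)^{-1/3}\}$ yields
$$h\lesssim\varphi+\varphi^{2/3}N^{-1/3},$$
which is the claim.

*Arbitrary cells.* Put $r=d/g\le1$, so that $h=\int_1^\infty r^2g$. The set where $r\le\sqrt h$ contributes at most $h/2$. The rest is covered by at most $\log_2(2/h)$ sets
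$$A_i=\{v\ge1:\ 2^{-i-1}<r(v)\le2^{-i}\}.$$
Each satisfies $J(A_i)\ge\frac14\int_{A_i}r^2g$. Keeping the best $N-1$ of them, or all of them if there are fewer, gives the claim. ∎

*Proof of the upper bounds in Theorem 2.* Suppose that $P_{\mathcal C}\le T\sigma^2$. By Theorem 1 and Lemma 3, the scale can be normalized so that
$$P_{\mathcal C}\asymp1,\qquad\Phi_{\mathcal C}(1)\gtrsim\sigma^2\gtrsim1/T .$$
By (14), the loss is $\lesssim K^2$ as soon as $K^4\Phi_{\mathcal Q}(K)\gtrsim\sigma^2$.

For comparators, Lemmas 3 and 4 give $K^4\Phi_{\mathcal T_2}(K)\gtrsim K^2\sigma^4\gtrsim K^2\sigma^2/T$. Thus $K=2\sqrt T$ suffices.

For the other classes, fix $K\ge2$ and split the integral $\Phi_{\mathcal C}(1)$ at $K$. If $[1,K]$ carries at least half of it, Lemma 2(i) gives $K^4\Phi_{\mathcal Q}(K)\gtrsim K\sigma^2$, which is enough. Otherwise, Lemma 2(ii) gives
$$h:=K^2\Phi_{\mathcal C}(K)\gtrsim K\sigma^2\gtrsim K/T .$$
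Lemma 4 at scale $K$ then yields $K^4\Phi_{\mathcal Q}(K)\gtrsim K^3\sigma^2\min\{1,\rho(h)\}$. The right side is $\gtrsim\sigma^2$ for
$$K=2(1+T/N)^{1/7},\qquad K=2(1+T/N^2)^{1/10},\qquad K=2\left(1+(\log T)/N\right)^{1/3}$$
in the classes $\mathcal U_N$, $\mathcal T_N$ and $\mathcal A_N$, respectively. The remaining bound $T^{1/5}$ for uniform quantizers follows from $\mathcal T_3\subset\mathcal U_N$. ∎

### B. Least favorable noises

The lower bounds in Theorem 2 are now proved. Since $\Lambda_{\mathcal Q}\ge1$, it may be assumed that the claimed bound exceeds a large constant. All the densities used are bounded. Peaks and staircases also serve as hard examples in [10] and [11], for other questions.

Two of the examples contain the Laplace density $f_0$ with weight at least $1/2$. For $t\le1/2$, this background ensures $g_t(v)\gtrsim e^{-|v|}$. Its contribution to $d_t$ is at most $g_t$, so it contributes $\lesssim1$ to the value of any pattern.

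*1) Comparators.* Let $p$ be small, and let $f$ be the mixture of $f_0$, with weight $1-p$, and the uniform density on $[-p^2,p^2]$, with weight $p$. Suppose that $p^2\le t\le1/2$ and $v\ge t$. By (3), the peak adds a term of order $pt^{-2}e^{-v/t}$ to $d_t(v)$, and a term of order $pt^{-1}e^{-v/t}$ to $g_t(v)$. Consequently,
$$I_{\mathcal C}(t)\asymp1+\frac{p^2}{t^2(p+t)},\qquad I_{\mathcal T_2}(t)\lesssim1+\frac{p^2}{t^2}.\tag{16}$$
The upper bounds follow by bounding $g_t$ below by either of its components. The lower bound follows from the cell $[t,2t]$ and from a threshold at zero.

Take $\sigma=p^2$. Applying (14) at $t=p^{3/2}$ gives $P_{\mathcal C}\asymp p^3=\sigma^2/p$. Applying it at $t=p$ gives $P_{\mathcal T_2}\gtrsim p^2$. The choice $p=C/T$ proves $\Lambda_{\mathcal T_2}(T)\gtrsim T$.

*2) Arbitrary cells.* Let $\nu$ have mass $a=1/(M(M+1))$ at each of $1,\dots,M$, so that $f$ is a triangular staircase. For $t\le1$, (3) gives $d_t\lesssim a/t$ everywhere. On $[i,i+t]$ with $1\le i\le M$, one has $d_t\gtrsim a/t$, and Lemma 1(c) gives $g_t\lesssim a(M-i+1)$. Summing over $i$,
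$$I_{\mathcal C}(t)\gtrsim(a/t)\log M .$$

For a Borel set $A\subset(0,\infty)$, the change of variable $y=g_1(v)$ shows that $\int_Ag_1d_1\ge\frac12(\int_Ad_1)^2$. Hence $J_1(A)\le2\sup d_1\lesssim a$, and so $I_{\mathcal A_N}(1)\lesssim Na$.

Take $\sigma^2=Na$, with $N\le\log M$. By (14),
$$P_{\mathcal A_N}\gtrsim1,\qquad P_{\mathcal C}\lesssim(N/\log M)^{2/3},\qquad P_{\mathcal C}/\sigma^2\lesssim M^2 .$$
The choice $M=\lfloor c\sqrt T\rfloor$ gives the stated loss.

*3) Free thresholds.* Let $f=\frac12f_0+f^*$, where the measure $\nu$ of $f^*$ has mass $1/(2(M+1))$ at each of $1/M,2/M,\dots,1$. Let $d^*$ be the contribution of $f^*$ to $d_t$. Suppose that $M\ge2$ and $t\le1/M$. Then $g_t\asymp1$ on $[0,2]$, and the intervals $[i/M,i/M+t]$ give
$$I_{\mathcal C}(t)\gtrsim1/(Mt).\tag{17}$$

By (3), $d^*\lesssim1/(Mt)$ everywhere and $d^*(v)\lesssim e^{-v}$ for $v\ge2$. Moreover, $f^*$ is uniformly within $1/M$ of $\frac12(1-|v|)_+$. Hence $\int_Ad^*\lesssim|A|+1/M$ for every interval $A\subset(0,\infty)$.

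Cut a pattern of intervals at $2$. The background and the part beyond $2$ contribute $\lesssim1$. Each remaining interval contributes at most a constant times
$$\frac{\left(\int_Ad^*\right)^2}{|A|}\lesssim|A|+\frac1{M^2t},\tag{18}$$
as is seen by separating the cases $|A|\ge1/M$ and $|A|<1/M$. Thus $I_{\mathcal T_N}(t)\lesssim1+N/(M^2t)$.

For $N\le M$, take $\tau=N/M^2$ and $\sigma^2=\tau^4$. Then (14) gives $P_{\mathcal T_N}\gtrsim\tau^2$. By (17), applied at $t=\tau(N/M)^{1/3}$,
$$P_{\mathcal C}\lesssim\tau^2(N/M)^{2/3},\qquad P_{\mathcal C}/\sigma^2\lesssim M^{10/3}N^{-4/3}.$$
The choice $M=\lfloor cT^{3/10}N^{2/5}\rfloor$ gives a loss $\gtrsim(M/N)^{2/3}\asymp(T/N^2)^{1/5}$.

*4) Uniform quantizers.* The same noise is used. At most one cell is cut at $2$, and (18) applies to it. The other cells below $2$ have a common length $w$ and lie in an interval of length at most $Nw$.

If $w\ge1/M$, these cells contribute $\lesssim1$. Otherwise, they contribute at most a constant times
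$$\max_A\frac{\int_Ad^*}w\cdot\sum_A\int_Ad^*\lesssim\min\left\{\frac1{Mt},\frac1{Mw}\right\}\left(Nw+\frac1M\right)\le\frac NM+\frac1{M^2t}.$$
Thus $I_{\mathcal U_N}(t)\lesssim B+1/(M^2t)$, where $B=1+N/M$.

Take $\tau=1/(M^2B)$ and $\sigma^2=\tau^4B$. Then (14) gives $P_{\mathcal U_N}\gtrsim\tau^2$. By (17), applied at $t=\tau M^{-1/3}$,
$$P_{\mathcal C}\lesssim\tau^2M^{-2/3},\qquad P_{\mathcal C}/\sigma^2\lesssim M^{10/3}+NM^{7/3}.$$
The choice $M=\lfloor c\min\{T^{3/10},(T/N)^{3/7}\}\rfloor$ gives a loss $\gtrsim M^{2/3}\asymp\min\{T^{1/5},(T/N)^{2/7}\}$. This completes the proof of Theorem 2. ∎

### C. Particular noises

In the first two cases below, the noise is fixed, $\sigma\to0$, and the constants may depend on the noise.

*Finite Fisher information.* Smoothing does not increase Fisher information, and a threshold at zero gives $I_{\mathcal Q}(t)\ge4g_t(0)^2$. Hence $P_{\mathcal Q}\asymp\sigma$ in every class, in agreement with (1).

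*Uniform noise.* Lemma 1(a) gives $I_{\mathcal C}(t)\le2g_t(0)/t\lesssim1/t$. A comparator at the edge of the support has $g_t\asymp1$ and $G_t\asymp t$, so it attains this order. Hence $P_{\mathcal Q}\asymp\sigma^{4/3}$ in every class. For a comparator centered at the estimate, (1) gives the larger order $\sigma$.

*Failure of the two-point bound.* Take the peaked noise of (16), with $p^{3/2}\le\sigma\le p^{4/3}$. Applying (14) at $t=\sigma^2/p^2$ gives
$$P_{\mathcal C}\asymp\sigma^4/p^4 .$$
The squared Hellinger distance between $f$ and any shift of it by more than $2p^2$ is $\gtrsim p$. Balancing the resulting testing time $1/p$ against the motion of the parameter would suggest an error $\sigma^2/p$. The true error is larger by the factor $\sigma^2/p^3$, which reaches $p^{-1/3}$. Thus the Hellinger description that holds for a constant parameter [11] does not carry over to tracking.

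## VII. Conclusions

The optimal error for tracking a Wiener process from adaptively quantized measurements was determined, up to universal constants, under every symmetric unimodal noise. The formula $\sigma/\sqrt{I_q}$ keeps the right order when the quantizer is optimized and the noise is dithered at the scale of the error. A randomized first order recursion attains this order.

The worst loss due to quantization depends strongly on the cells that the hardware allows. It stays bounded if and only if the number of levels is at least of order $T$ for uniform quantizers, $\sqrt T$ for free thresholds, and $\log T$ for arbitrary cells. The small losses observed in [1] with four or five bits are therefore a property of the noises tested there. For threshold quantizers with a fixed number of bits, the loss can grow as a power of $T$. With arbitrary cells, a single bit keeps it within a constant times $(\log T)^{2/3}$.

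The constants were not optimized. It remains open whether the loss tends to $0$ dB, uniformly in the noise, once the number of levels exceeds these orders by a growing factor. Asymmetric noise, a deterministic drift, and the joint estimation of $f$ and $\sigma$ were not treated.
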